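# Which Bow-Free Graphs Are Identifiable? Exact Criteria for Non-linear Causal Models with Correlated Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear structural equations with correlated Gaussian errors offer a tractable likelihood for causal discovery under latent confounding. Recent work asserts that bow-free mixed graphs are identifiable in this model under a residual faithfulness assumption, and argues that the assumption holds generically. We drop the assumption and determine exactly which graphs are identifiable. Our main theorem states that a bow-free graph is identifiable at every parameter value if and only if it contains no non-trivial *trap*, a new obstruction that can be found in polynomial time. Identifiability at generic parameter values holds if and only if the graph is arid. Bow-freeness alone is therefore insufficient, already on four nodes, and we describe which directed edges are then ambiguous. Nevertheless, under an explicit generic condition, every bow-free model is the unique bow-free explanation with the fewest directed edges. We also show that deciding identifiability becomes coNP-hard once every bidirected edge must carry a nonzero covariance, and we characterize parameter identifiability for all acyclic mixed graphs. The structural functions need only be continuous.

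## 1 Introduction

Observational studies rarely measure every common cause of the variables of interest. Acyclic directed mixed graphs (ADMGs) accommodate this by adding bidirected edges for hidden confounding to the directed edges for causal effects (Richardson & Spirtes, 2002). Conditional independences determine such a graph only up to an equivalence class. To single out one graph, the structural equations must be restricted, and non-linearity with additive noise is a standard choice (Peters et al., 2014).

Several authors have carried this idea over to confounded systems. Maeda & Shimizu (2021), Ashman et al. (2023) and Pham et al. (2026) infer edges from independences between regression residuals, which requires a residual faithfulness assumption. Montagna et al. (2025) give sufficient conditions for identifying individual edges from the score. Li et al. (2024) model confounding by correlated Gaussian errors and require the structural functions to grow sublinearly. The closest work is Anonymous (2027), which studies the same errors without the growth condition. Its main theorem asserts identifiability of bow-free graphs under residual faithfulness, and a second theorem identifies the parameters of a known ancestral graph. These results do not say which graphs are identifiable without side conditions.

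More is known for linear Gaussian equations. Drton et al. (2011) characterize the graphs whose parameters are always identifiable, later called arid by Shpitser et al. (2018). The graph itself, however, is recovered only up to equivalence, even when one selects a sparsest representation (Asiaee et al., 2026).

**Contributions.** We give necessary and sufficient conditions for identifiability in the model of Anonymous (2027), with no faithfulness, growth or differentiability assumption.

- A bow-free graph is identifiable at all parameter values if and only if it is trap-free. In that case the parameters are identified too (Theorem 3.1). The criterion can be tested in polynomial time.
- A bow-free graph is generically identifiable if and only if it is arid. For the remaining bow-free graphs we give sharp bounds on the parent sets, and show that counting directed edges generically selects the true model (Theorem 3.2).
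- If zero covariances on bidirected edges are excluded, deciding identifiability at all remaining parameter values is coNP-hard (Theorem 3.3).
- We characterize parameter identifiability for every known ADMG (Theorem 3.4).

The results also correct the picture given by Anonymous (2027). Read literally, its faithfulness assumption holds only for graphs without directed edges (Appendix A). Moreover, no generic condition on the true model makes every bow-free graph identifiable against all non-linear bow-free competitors.

**Outline.** Section 2 defines the graph classes and the model. Section 3 states the identifiability results, and Section 4 draws consequences for computation and for likelihood-based learning. The Appendix contains the discussion of residual faithfulness, all proofs, and the algorithm.

## 2 Background

### 2.1 Bow-free, arid and trap-free graphs

Let $G=(V,D,B)$ be an ADMG on $V=\{1,\dots,d\}$, with directed edges $D$ and bidirected edges $B$. We write $\mathrm{pa}(i)$, $\mathrm{ch}(i)$ and $\mathrm{an}(i)$ for the parents, children and proper ancestors of $i$. A *sink* has no children, and nodes joined by a bidirected edge are *siblings*. The graph is *bow-free* if no node is a sibling of one of its parents, and *ancestral* if no node is a sibling of one of its ancestors.

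For $S\subseteq V$, let $G[S]$ be the induced subgraph and $\mathrm{pa}(S)=\bigcup_{k\in S}\mathrm{pa}(k)$. The latter set may intersect $S$. The *components* of $S$ are the connected components of the bidirected part of $G[S]$. A *fork of $S$* is a node of $V$ with at least two children in $S$. We call $S$ *rooted at $i$* if $i\in S$ and every other node of $S$ has a child in $S$. By acyclicity, every node of $S$ then has a directed path to $i$ inside $S$.

**Definition 2.1.** A set $S$ rooted at $i$ is a *C-tree* if it has one component. It is a *trap* if each of its components contains $i$ or a fork of $S$. It is *trivial* if $S=\{i\}$. The graph is *arid* if all its C-trees are trivial, and *trap-free* if all its traps are trivial.

C-trees go back to Shpitser & Pearl (2006). Every C-tree is a trap, and a non-trivial C-tree contains a sibling of its root. Hence

$$\text{trap-free}\Rightarrow\text{arid}\Rightarrow\text{bow-free},\qquad \text{ancestral}\Rightarrow\text{arid}.$$

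C-trees with a common root are closed under unions, and so are traps. We write $\langle i\rangle$ for the largest C-tree and $\tau(i)$ for the largest trap rooted at $i$. The set $\langle i\rangle$ is the reachable closure of Shpitser et al. (2018).

### 2.2 Non-linear structural equation models with correlated errors

Let $f:\mathbb R^d\to\mathbb R^d$ be continuous and let $\Sigma=(\sigma_{ij})$ be positive definite. The graph of $(f,\Sigma)$ has $j\to i$ when $f_i$ depends on $x_j$, and $i\leftrightarrow j$ when $i\ne j$ and $\sigma_{ij}\neq0$. If this graph has no directed cycles or loops, the equations

$$X_i=f_i(X)+\varepsilon_i,\qquad \varepsilon\sim\mathcal N(0,\Sigma),$$

determine the law of $X$. The residual map $r(x)=x-f(x)$ is a composition of shears, so it is a homeomorphism that preserves Lebesgue measure. Thus $X$ has the continuous density

$$p(x)=\det(2\pi\Sigma)^{-1/2}\exp\!\big(-\tfrac12 r(x)^\top\Sigma^{-1}r(x)\big).$$

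Let $\mathcal A_j$ be the vector space of continuous functions that are affine in $x_j$ for every fixed value of the other coordinates. We call $f$ *non-linear* if $f_i\notin\mathcal A_j$ for each edge $j\to i$.

**Definition 2.2.** A *representation* is a pair $(f,\Sigma)$ with an acyclic graph and non-linear $f$. Two representations are *equivalent* if they give the same law. For an ADMG $G$:

- $\mathcal F(G)$ is the set of continuous non-linear $f$ whose directed edges are exactly $D$;
- $\mathrm{SPD}(G)$ is the set of positive definite matrices whose off-diagonal entries vanish outside $B$;
- $\mathrm{SPD}^*(G)\subseteq\mathrm{SPD}(G)$ contains the matrices that are nonzero on every edge of $B$.

Anonymous (2027) also requires smoothness and integrability. Our positive results need neither. Our counterexamples respect both, since they use only polynomials or linear combinations of the given $f_k$ and the coordinates.

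## 3 Identifiability

We compare the true model with every bow-free representation of its law. No further condition is placed on these competitors, just as none is placed on them when a likelihood is maximized over non-linear bow-free models.

**Definition 3.1.** A bow-free representation is *structurally identifiable* if all equivalent bow-free representations have the same graph. It is *unique* if there is no other equivalent bow-free representation.

Two examples show what can go wrong. In both, $Z_1,\dots,Z_4$ are independent standard Gaussians.

**Example 3.1 (A C-tree).** Let $X_1=\varepsilon_1$ and $X_{k+1}=X_k^2+\varepsilon_{k+1}$ for $k=1,2,3$, where

$$\varepsilon=(Z_1+Z_3,\ Z_2,\ Z_3,\ Z_1+Z_2+Z_4).$$

The graph is $1\to2\to3\to4$ with $1\leftrightarrow3$, $1\leftrightarrow4$ and $2\leftrightarrow4$. It is bow-free. Since $\varepsilon_4=\varepsilon_1+\varepsilon_2-\varepsilon_3+Z_4$, we also have

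$$X_4=(X_1-X_1^2)+(X_2+X_2^2)+(X_3^2-X_3)+Z_4 .$$

This gives a second bow-free representation, in which $1\to4$ and $2\to4$ replace $1\leftrightarrow4$ and $2\leftrightarrow4$.

**Example 3.2 (A trap in an ancestral graph).** Let $\varepsilon=(Z_1,\ Z_2,\ Z_1+Z_2+Z_3,\ Z_4)$ and

$$X_1=\varepsilon_1,\quad X_2=X_1^2+\varepsilon_2,\quad X_3=\varepsilon_3,\quad X_4=2X_1-X_1^2+X_2^2+X_3^2+\varepsilon_4 .$$

The only bidirected edges are $1\leftrightarrow3\leftrightarrow2$, so the graph is ancestral. The set $V$ is a trap with fork $1$. With $\varepsilon_4'=\varepsilon_4+2\varepsilon_1+\varepsilon_2-\varepsilon_3=Z_4+Z_1-Z_3$, we get

$$X_4=(X_2^2-X_2)+(X_3^2+X_3)+\varepsilon_4'.$$

This representation is bow-free and has $1\leftrightarrow4$ in place of $1\to4$.

In the second example, the non-linear effects of node $1$ on its two children cancel. The next condition excludes such coincidences.

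**Definition 3.2.** A map $f\in\mathcal F(G)$ is *cancellation-free* if, for each $j$, the functions $f_k$ with $k\in\mathrm{ch}(j)$ are linearly independent modulo $\mathcal A_j$.

For smooth $f$, this means that the functions $\partial_j^2f_k$, $k\in\mathrm{ch}(j)$, are linearly independent. The condition does not involve $\Sigma$, and it is generic.

**Proposition 3.1.** *The cancellation-free maps are open and dense in $\mathcal F(G)$ under locally uniform convergence. Moreover, let $(f^\theta)_{\theta\in\mathbb R^m}$ be continuous maps such that $f_i^\theta$ depends at most on $x_{\mathrm{pa}(i)}$ and $\theta\mapsto f^\theta(x)$ is real analytic for each $x$. If $f^\theta$ is a cancellation-free element of $\mathcal F(G)$ for one $\theta$, then it is so for almost every $\theta$.*

Three lemmas reduce identifiability to linear algebra. Write

$$\Delta_{j,s}g(x)=g(x+se_j)+g(x-se_j)-2g(x).$$

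The first lemma adapts the sink criterion of Rolland et al. (2022), which assumes independent errors and smooth functions.

**Lemma 3.1 (Sinks).** *In any representation, $j$ is a sink if and only if $\Delta_{j,s}(-\log p)$ is bounded above on $\mathbb R^d$ for every $s\in\mathbb R$.*

The second lemma parallels the description of equivalent partially linear additive models by Rothenhäusler et al. (2018). From now on, primes refer to a second representation, and unprimed graphical notions refer to $G$.

**Lemma 3.2 (Change of representation).** *Let $(f',\Sigma')$ be a representation equivalent to $(f,\Sigma)\in\mathcal F(G)\times\mathrm{SPD}(G)$. Then*

$$r'=Lr,\qquad \Sigma'=L\Sigma L^\top \tag{1}$$

*for a constant matrix $L$ with unit diagonal. The support $S_i$ of its $i$-th row is rooted at $i$, and:*

*(a) $\mathrm{pa}'(i)\subseteq\mathrm{pa}(S_i)$;*

*(b) every node with exactly one child in $S_i$ belongs to $\mathrm{pa}'(i)$;*

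*(c) if $f$ is cancellation-free, then $\mathrm{pa}'(i)=\mathrm{pa}(S_i)$.*

*Conversely, for any $L$ with unit diagonal and with each $S_i$ rooted at $i$, Equation (1) defines an acyclic pair with the same law. If $f$ is cancellation-free, this pair is a representation.*

We call row $i$ *trivial* if $S_i=\{i\}$. The third lemma shows that the first non-trivial row must be supported on a trap.

**Lemma 3.3 (First change).** *In Lemma 3.2, suppose that $(f',\Sigma')$ is bow-free and that the rows of all ancestors of $i$ are trivial. Then every component of $S_i$ contains a node outside $\mathrm{pa}'(i)$. Consequently $S_i$ is a trap, and it is a C-tree if $f$ is cancellation-free.*

Our main theorem shows that this obstruction is exact.

**Theorem 3.1 (Global structural identifiability).** *For a bow-free ADMG $G$, the following are equivalent.*

*(a) $G$ is trap-free.*

*(b) Every $(f,\Sigma)\in\mathcal F(G)\times\mathrm{SPD}(G)$ is unique.*

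*(c) Every $(f,\Sigma)\in\mathcal F(G)\times\mathrm{SPD}(G)$ is structurally identifiable.*

*(d) For every nonempty $A\subseteq V$ with $\mathrm{pa}(A)\subseteq A$, every $(f,\Sigma)\in\mathcal F(G[A])\times\mathrm{SPD}^*(G[A])$ is structurally identifiable.*

In (b) and (c), the recovered graph is that of $(f,\Sigma)$, which equals $G$ when $\Sigma\in\mathrm{SPD}^*(G)$. Statement (d) excludes zero covariances and asks for identifiability in every causally closed set of observed variables.

The theorem covers many non-ancestral graphs. For instance, an arid graph with at most one directed path between any two nodes is trap-free, because a rooted set then contains none of its forks. For generic functions, more graphs become identifiable.

**Theorem 3.2 (Generic structural identifiability).** *Let $G$ be bow-free, let $f\in\mathcal F(G)$ be cancellation-free, and let $\Sigma\in\mathrm{SPD}(G)$.*

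*(a) Every other equivalent bow-free representation has $D'\supsetneq D$ and is not cancellation-free.*

*(b) If $G$ is arid, then $(f,\Sigma)$ is unique.*

*(c) There is a Lebesgue null set $\mathcal Z\subset\mathrm{SPD}(G)$, depending only on $G$, such that for $\Sigma\notin\mathcal Z$ the equivalent bow-free representations are finite in number. Each satisfies*

$$\mathrm{pa}(i)\subseteq\mathrm{pa}'(i)\subseteq\mathrm{pa}(\langle i\rangle)\quad\text{for all }i,$$

*and has $f_i'=f_i$ whenever $\langle i\rangle=\{i\}$. One of them attains all the upper bounds at once. In particular, if $G$ is not arid, then $(f,\Sigma)$ is not structurally identifiable.*

Part (a) identifies the graph and all parameters within the class of cancellation-free bow-free representations. It thus delivers the conclusion sought by Anonymous (2027), under a condition that is provably generic. Parts (b) and (c) show that aridity is the exact criterion when competitors are unrestricted. For the graph of Example 3.1 every $f\in\mathcal F(G)$ is cancellation-free, so identifiability fails for all $f$ and almost all $\Sigma$. The upper bounds in (c) are the parent sets of the maximal arid projection, which Shpitser et al. (2018) introduced for nested Markov models.

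One may ask for a criterion for Theorem 3.1(d) with only $A=V$. Descendants of a trap can then rule out the competing representation, much as an instrument does in Example 2 of Drton et al. (2011). This effect is rich enough to encode satisfiability, so no efficiently checkable criterion exists unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.3 (Hardness for nonzero covariances).** *It is coNP-hard to decide, given an arid ADMG $G$, whether every $(f,\Sigma)\in\mathcal F(G)\times\mathrm{SPD}^*(G)$ is structurally identifiable.*

Finally, suppose that the graph is known. Bows are now allowed.

**Theorem 3.4 (Parameter identifiability).** *Let $G$ be any ADMG. The map from $\mathcal F(G)\times\mathrm{SPD}(G)$ to laws fails to be injective if and only if $G$ has a non-trivial C-tree $S$, with root $i$, such that every node of $\mathrm{pa}(S)\setminus\mathrm{pa}(i)$ is a fork of $S$. If $G$ is arid, the map is injective even when each $f_i$ is an arbitrary continuous function of $x_{\mathrm{pa}(i)}$.*

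The last statement extends Theorem 3.2 of Anonymous (2027) from ancestral to arid graphs. It cannot be extended further, because for non-arid graphs injectivity already fails for linear $f$ (Drton et al., 2011, Theorem 2).

## 4 Optimization

### 4.1 Finding the largest trap

Although Definition 2.1 ranges over exponentially many sets, the largest trap can be found by repeatedly deleting nodes. Appendix C gives the procedure.

**Lemma 4.1.** *All sets $\tau(i)$ can be computed, and trap-freeness decided, in time $O(d^2(d+|D|+|B|))$.*

### 4.2 The population learning problem

The population version of the Gaussian loss used by Anonymous (2027) is

$$\mathcal L(f',\Sigma')=\mathbb E\big[r'(X)^\top\Sigma'^{-1}r'(X)\big]+\log\det\Sigma' .$$

Its excess over the value at the truth is twice a Kullback–Leibler divergence. If the truth is bow-free, the minimizers among bow-free representations are therefore exactly the equivalent ones.

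By Theorems 3.1 and 3.2, the truth is the only minimizer when $G$ is trap-free, or when $G$ is arid and $f$ is cancellation-free. For a non-arid graph there are generically several minimizers with different graphs, and enforcing non-linearity does not remove them. Choosing the minimizer with the fewest directed edges recovers the truth whenever $f$ is cancellation-free.

## 5 Conclusion

For non-linear models with correlated Gaussian errors, trap-freeness characterizes global structural identifiability and aridity characterizes generic structural identifiability. Neither result uses faithfulness. Our statements concern the population law and rely on Gaussian errors. Finite-sample guarantees and exact criteria for other error distributions remain open.

## Reproducibility statement

The paper is theoretical and reports no experiments. Complete proofs are in Appendices A–C.

## A The residual faithfulness condition

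Besides non-linearity, Definition 3.1 and Assumption 3.1 of Anonymous (2027) require the following for all $i\ne j$. Let $h$ be any homeomorphism and $\tilde\Sigma$ any positive definite matrix such that $h$ maps $\mathcal N(0,\tilde\Sigma)$ to the law of $X$. If $r_i\circ h$ depends on coordinate $k$, $r_j\circ h$ depends on coordinate $l$, and $\tilde\sigma_{kl}\neq0$, then $r_i(X)$ and $r_j(X)$ must be dependent.

**Proposition A.1.** *A bow-free representation satisfying this requirement has no directed edges.*

*Proof.* Choose an orthogonal matrix $O$ such that the first column of $M=\Sigma^{1/2}O$ has no zero entry. This only requires the first column of $O$ to avoid $d$ hyperplanes. Take $h(z)=r^{-1}(Mz)$ and $\tilde\Sigma=I$. Every function $r_i(h(z))=(Mz)_i$ depends on $z_1$. With $k=l=1$, the requirement makes $\varepsilon_i$ and $\varepsilon_j$ dependent for all $i\neq j$. Hence all pairs are siblings, and bow-freeness excludes every directed edge. ∎

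A graph without directed edges is trap-free, so the earlier theorem as stated is a special case of Theorem 3.1. If the requirement is instead imposed only for $h=r^{-1}$ and $\tilde\Sigma=\Sigma$, it always holds. Example 3.1 then contradicts the claimed identifiability.

## B Proofs

For functions $g_1,g_2$, we write $\mathrm{Cov}(g_1,g_2)$ for the covariance of $g_1(X)$ and $g_2(X)$, and $g_1\perp g_2$ when it vanishes. Thus $\sigma'_{ij}=\mathrm{Cov}(r'_i,r'_j)$. If row $i$ of $L$ in (1) is a vector $v$ with support $S$ and $v_i=1$, then

$$f_i'=\sum_{k\in S}v_kf_k-\sum_{k\in S\setminus\{i\}}v_kx_k. \tag{2}$$

Consequently, for every $j$,

$$f_i'\equiv\sum_{k\in S\cap\mathrm{ch}(j)}v_kf_k\pmod{\mathcal A_j}. \tag{3}$$

### B.1 Proposition 3.1 and Lemmas 3.1–3.3

*Proof of Proposition 3.1.* A continuous midpoint-affine function is affine. So $\mathcal A_j$ is the common kernel of the functionals $g\mapsto\Delta_{j,s}g(x)$. Therefore $n$ functions are independent modulo $\mathcal A_j$ if and only if some $n$ of these functionals give a nonzero $n\times n$ determinant on them.

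Such a determinant is a polynomial in finitely many function values, which proves openness. It is also analytic in $\theta$, and a nonzero analytic function vanishes only on a null set. Independence modulo $\mathcal A_j$ implies $f_k\notin\mathcal A_j$ for each $k\in\mathrm{ch}(j)$, so the second claim follows.

For density, note that the map $g$ with $g_k=\sum_{j\in\mathrm{pa}(k)}x_j^{k+1}$ is cancellation-free. Evaluate its nonzero determinants at $f+tg$. They are polynomials in $t$ with nonzero leading coefficients. Hence $f+tg$ is a cancellation-free element of $\mathcal F(G)$ for all but finitely many $t$. ∎

*Proof of Lemma 3.1.* If $j$ is a sink, then $r(x+se_j)=r(x)+se_j$. So $\Delta_{j,s}(-\log p)=s^2(\Sigma^{-1})_{jj}$ is constant.

Now let $j$ have a child, and label the nodes topologically. Write $\Sigma^{-1}=W^\top W$ with $W$ lower triangular and $W_{kk}>0$, and put $\eta=Wr$. Then $-\log p=\frac12\sum_k\eta_k^2+\text{const}$, and $\eta_k-W_{kk}x_k$ depends only on $x_{<k}=(x_1,\dots,x_{k-1})$.

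By non-linearity, there is an $s$ such that $\Delta=\Delta_{j,s}$ satisfies $\Delta r\not\equiv0$. Let $m$ be the largest index with $\Delta\eta_m\not\equiv0$. Each $\Delta\eta_k$ depends only on $x_{<k}$, because $\Delta$ annihilates linear functions. Convexity of the square gives $\Delta(\eta_k^2/2)\ge\eta_k\Delta\eta_k$. Hence

$$\Delta(-\log p)\ \ge\ \sum_{k\le m}\eta_k\Delta\eta_k\ =\ W_{mm}\,x_m\,\Delta\eta_m(x_{<m})+\psi(x_{<m})$$

for some function $\psi$. Fix $x_{<m}$ with $\Delta\eta_m(x_{<m})\neq0$. The right-hand side is then unbounded above in $x_m$. ∎

*Proof of Lemma 3.2.* By Lemma 3.1, the two representations have the same sinks. Deleting one of them gives two equivalent representations of the remaining variables. By induction, the two graphs have a common topological order. Label the nodes in this order.

Choose a unit lower triangular $M$ such that $M\Sigma M^\top$ is diagonal. Then $(Mr)_k(x)=x_k-\mu_k(x_{<k})$ for a continuous $\mu_k$. The variable $(M\varepsilon)_k$ is a centered Gaussian independent of $\varepsilon_{<k}$, and hence of $X_{<k}$. So $\mu_k$ is the mean of the conditional law of $X_k$ given $X_{<k}$. The same holds for the primed representation. Since $p>0$ and all maps are continuous, $Mr=M'r'$ everywhere. This proves (1) with $L=M'^{-1}M$. This paragraph uses only the common order, not non-linearity.

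Let $v$ be row $i$ of $L$. If $j\in S_i\setminus\{i\}$ had no child in $S_i$, then by (2) the function $f_i'$ would be affine in $x_j$ with slope $-v_j\neq0$. This contradicts non-linearity, so $S_i$ is rooted at $i$. In particular $S_i\setminus\{i\}\subseteq\mathrm{pa}(S_i)$, and (2) gives (a). Statements (b) and (c) follow from (3).

For the converse, (2) shows that $f_i'$ depends only on coordinates in $\mathrm{pa}(S_i)\subseteq\mathrm{an}(i)$. So the new pair is acyclic. It has the same law because $r'(X)=L\varepsilon\sim\mathcal N(0,\Sigma')$. If $f$ is cancellation-free, (3) gives $f_i'\notin\mathcal A_j$ for every $j\in\mathrm{pa}(S_i)$. ∎

*Proof of Lemma 3.3.* Let $v$ be row $i$. Every $j\in\mathrm{pa}'(i)$ is an ancestor of $i$ in $G$, so $r_j'=r_j$. Bow-freeness then gives $0=\sigma'_{ij}=(\Sigma v)_j$.

If a component $C$ of $S_i$ were contained in $\mathrm{pa}'(i)$, we would get $\Sigma_{CC}v_C=(\Sigma v)_C=0$. This is impossible, since $\Sigma_{CC}$ is positive definite and $v_C\neq0$. By Lemma 3.2(b), a node of $S_i\setminus\mathrm{pa}'(i)$ is either $i$ or a fork. If $f$ is cancellation-free, it is $i$ by Lemma 3.2(c). ∎

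### B.2 Theorem 3.1

Two auxiliary lemmas supply the covariances and the functions for our counterexamples.

**Lemma B.1.** *If $C\subseteq V$ has one component, then $(\Sigma_{CC})^{-1}$ has no zero entry for almost every $\Sigma\in\mathrm{SPD}(G)$.*

*Proof.* The entries are rational in $\Sigma$, so one example suffices. Take $\Sigma=I-\rho A_B$, where $A_B$ is the bidirected adjacency matrix and $\rho>0$ is small. By connectedness, $(\Sigma_{CC})^{-1}=\sum_{n\ge0}\rho^n((A_B)_{CC})^n$ is entrywise positive. ∎

**Lemma B.2.** *Let $S$ be rooted at $i$, let $v$ have support $S$ with $v_i=1$, and let $U$ be any set of forks of $S$. There is a polynomial $f\in\mathcal F(G)$ such that $f_i'$ in (2) depends exactly on the coordinates in $\mathrm{pa}(S)\setminus U$, and is non-affine in each of them.*

*Proof.* Take $f_k=\sum_{j\in\mathrm{pa}(k)}\phi_{kj}(x_j)$ with $\phi_{kj}(t)=t^{k+1}$, except as follows. For each $u\in U$, pick one child $c\in S$ and set

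$$\phi_{cu}(t)=v_c^{-1}\Big(v_ut-\sum_{k\in(S\cap\mathrm{ch}(u))\setminus\{c\}}v_kt^{k+1}\Big).$$

The sum is nonempty because $u$ is a fork, so $\phi_{cu}$ is non-affine. The terms in $x_u$ now cancel in (2). For $j\in\mathrm{pa}(S)\setminus U$, the terms in $x_j$ include a nonempty sum of monomials of distinct degrees at least two. No other coordinate occurs. ∎

*Proof of Theorem 3.1.* Let $G$ be trap-free, and consider any equivalent bow-free representation. Applying Lemma 3.3 along a topological order shows that every row of $L$ is trivial. This proves (b), and (b) implies (c). Induced subgraphs of trap-free graphs are trap-free, so (a) also implies (d).

Now suppose that $S=\tau(i)$ is non-trivial. We show that (c) and (d) fail. First note that

$$\text{no node of }\mathrm{pa}(S)\setminus S\text{ has a sibling in }S. \tag{4}$$

Indeed, adding such a node to $S$ would give a larger trap.

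Choose one fork in each component of $S$ that does not contain $i$, and call the set of these forks $U$. Let $G_0$ be $G$ without the bidirected edges between $S$ and $\mathrm{ch}(i)$. Since $\mathrm{ch}(i)\cap S=\emptyset$, we have $G_0[S]=G[S]$. Choose $\Sigma\in\mathrm{SPD}^*(G_0)$ such that the conclusion of Lemma B.1 holds for every component of $S$. Define $v$ to vanish outside $S$, with

$$v_S\propto(\Sigma_{SS})^{-1}\Big(e_i+\sum_{u\in U}e_u\Big),\qquad v_i=1 .$$

The matrix $\Sigma_{SS}$ is block diagonal over the components, and each component contains exactly one node of $U\cup\{i\}$. So the normalization is possible and $v$ has support $S$. For $j\in S\setminus\{i\}$, we have $(\Sigma v)_j\ne0$ exactly when $j\in U$.

Take $f$ from Lemma B.2, and let $L$ be the identity with row $i$ replaced by $v$. Then (1) gives an equivalent representation with $\mathrm{pa}'(i)=\mathrm{pa}(S)\setminus U$ and $\sigma'_{ij}=(\Sigma v)_j$ for $j\neq i$. Edges not incident to $i$ are unchanged. There is no bow at $i$, because $(\Sigma v)_j=0$ in each of the following cases:

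- $j\in\mathrm{ch}(i)$, by the choice of $G_0$;
- $j\in\mathrm{pa}'(i)\cap S$, by the choice of $v$;
- $j\in\mathrm{pa}'(i)\setminus S$, by (4).

The new graph has an edge that $G$ lacks. If there is some $u\in U$, then $u\leftrightarrow i$ is such an edge, since $u$ and $i$ lie in different components of $S$. If $U=\emptyset$, then $S$ is a C-tree and contains a sibling $j$ of $i$. In that case $j\in\mathrm{pa}'(i)$, whereas $j\notin\mathrm{pa}(i)$ by bow-freeness. Hence (c) fails.

For (d), apply the same construction to $G[A]$ with $A=\mathrm{an}(i)\cup\{i\}$. There $i$ has no children, so no bidirected edge is removed. ∎

### B.3 Theorem 3.2

*Proof of (a) and (b).* By Lemma 3.2(c), $\mathrm{pa}'(i)=\mathrm{pa}(S_i)\supseteq\mathrm{pa}(i)$ for all $i$. Suppose $L\ne I$, and let $i$ be the first non-trivial row in a topological order. By Lemma 3.3, $S_i$ is a non-trivial C-tree, which proves (b).

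This C-tree contains a sibling of $i$, which lies in $\mathrm{pa}'(i)\setminus\mathrm{pa}(i)$. So $D'\supsetneq D$. If $f'$ were cancellation-free, exchanging the two representations would give $D\supseteq D'$, a contradiction. ∎

*Proof of (c).* **The null set.** Fix sets $S_1,\dots,S_d$ with $S_i$ rooted at $i$, and put $T_i=S_i\setminus\{i\}$. Construct a matrix $L$ row by row in topological order. Row $i$ is the vector $v$ that vanishes outside $S_i$, has $v_i=1$, and solves

$$(L\Sigma)_{T_iT_i}\,v_{T_i}=-(L\Sigma)_{T_i,i}. \tag{5}$$

This system involves only earlier rows. As in Drton et al. (2011, Corollary 3), we test it at $\Sigma=I$. By induction, the rows are rational functions of $\Sigma$ that are defined at $\Sigma=I$. At that point they are trivial, and the matrix in (5) is the identity. Hence all the systems are nonsingular outside a null set. Let $\mathcal Z$ be the union of these null sets over the finitely many choices of $(S_1,\dots,S_d)$, together with the null sets of Lemma B.1.

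**Finiteness.** Let $\Sigma\notin\mathcal Z$, and consider an equivalent bow-free representation with row supports $S_i$. Since $T_i\subseteq\mathrm{pa}'(i)$, we have $(L\Sigma L^\top)_{ji}=0$ for $j\in T_i$. This is (5). So $L$ is determined by its row supports.

**The upper bound.** We show $S_i\subseteq\langle i\rangle$ by induction in topological order. The set

$$Y=\{i\}\cup\bigcup_{j\in T_i}\langle j\rangle$$

contains $S_i$ and is rooted at $i$. Suppose it has a component $C$ with $i\notin C$. Each $\langle j\rangle$ in the union lies in a single component of $Y$, so $R=C\cap T_i$ is nonempty.

For $j\in R$, row $j$ is supported in $\langle j\rangle\subseteq C$ by induction. Hence $(L\Sigma)_{jk}=0$ for $k\in S_i\setminus R$. The nonsingular matrix in (5) is therefore block triangular, and its block $(L\Sigma)_{RR}$ is nonsingular. The equations indexed by $R$ read $(L\Sigma)_{RR}v_R=0$, which contradicts $v_R\ne0$.

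So $Y$ is a C-tree and $S_i\subseteq\langle i\rangle$. The bounds on $\mathrm{pa}'(i)$ follow from Lemma 3.2(c). If $\langle i\rangle=\{i\}$, then row $i$ is trivial and $f_i'=f_i$.

**Attainment.** For every $i$, let row $i$ be proportional to $(\Sigma_{\langle i\rangle\langle i\rangle})^{-1}e_i$ on $\langle i\rangle$ and zero elsewhere, with diagonal entry one. By Lemma B.1, its support is $\langle i\rangle$. By Lemma 3.2, we obtain an equivalent representation with $\mathrm{pa}'(i)=\mathrm{pa}(\langle i\rangle)$. By construction, $r_i'\perp r_k$ for $k\in\langle i\rangle\setminus\{i\}$.

To check bow-freeness, let $j\in\mathrm{pa}(\langle i\rangle)$. If $\langle j\rangle$ and $\langle i\rangle$ are disjoint and no bidirected edge joins them, then $r_i'\perp r_j'$. Otherwise their union is a C-tree rooted at $i$. Then $\langle j\rangle\subseteq\langle i\rangle\setminus\{i\}$ by maximality and acyclicity, and again $r_i'\perp r_j'$.

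If $G$ is not arid, some $\langle i\rangle$ contains a sibling of $i$. This node lies in $\mathrm{pa}'(i)\setminus\mathrm{pa}(i)$, so the graphs differ. ∎

### B.4 Theorem 3.3

*Proof.* Take a 3-CNF formula with at least two clauses, none of which contains complementary literals. We construct, in polynomial time, an arid graph for which identifiability fails exactly when the formula is satisfiable.

**Switches and rules.** Create a *switch* for each clause and for each occurrence of a literal. A *rule* is a pair $(h,\Lambda)$, where $h$ is a switch and $\Lambda$ is a set of other switches. Order the clauses cyclically and create:

- a positive rule $(c,\{\text{occurrences in }c\})$ for each clause $c$;
- a positive rule $(o,\{c+1\})$ for each occurrence $o$ in clause $c$;
- one negative rule $(o,\{o'\})$ for each unordered pair of complementary occurrences.

Two distinct rules share at most one switch. Call a set $N$ of switches *consistent* if, for every rule with $h\in N$, the set $N\cap\Lambda$ is nonempty when the rule is positive and empty when it is negative.

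A nonempty consistent set contains all clauses, an occurrence from each clause, and no complementary pair. It therefore yields a satisfying assignment. Conversely, a satisfying assignment yields the consistent set of all clauses and all true occurrences.

**The graph.** For each switch $g$, create a *block* of four nodes $u_g,a_g,b_g,i_g$ as in Example 3.2:

$$u_g\to a_g,\qquad u_g,a_g,b_g\to i_g,\qquad u_g\leftrightarrow b_g\leftrightarrow a_g .$$

For each rule $(h,\Lambda)$, create a node $k$ with parents $i_g$, $g\in\Gamma:=\Lambda\cup\{h\}$. For each $l\in\Lambda$, create a node $q_{kl}$ and the edges

$$q_{kl}\to i_l,\qquad u_l\leftrightarrow k\leftrightarrow q_{kl}\leftrightarrow b_h .$$

If the rule is positive, add $k\leftrightarrow b_h$.

A non-trivial rooted set either equals some $\{u_g,a_g\}$ or contains some $i_g$. The nodes $u_g$ and $a_g$ are not siblings, and $i_g$ has no siblings. So the graph is arid.

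**Non-identifiability gives a consistent set.** Let $(f,\Sigma)\in\mathcal F(G)\times\mathrm{SPD}^*(G)$ have an equivalent bow-free representation with $L\ne I$. By Lemma 3.3, the rows of all nodes $u,a,b,q$ are trivial, and the row of each $i_g$ is supported on a trap.

In a trap rooted at $i_g$, every component other than $\{i_g\}$ must contain a fork. The only candidate is $u_g$, and it is a fork only if $a_g$ is present. Then $b_g$ is needed to connect $a_g$ to $u_g$. So the only non-trivial trap rooted at $i_g$ is the block. Let $N$ be the set of switches $g$ for which the row of $i_g$ is non-trivial. For $g\in N$, omitting the index $g$, Lemmas 3.2(b) and 3.3 give

$$r_i'=r_i+v_ur_u+v_ar_a+v_br_b,\quad v_uv_av_b\ne0,\quad r_i'\perp r_a,r_b,\quad r_i'\text{ does not depend on }x_u. \tag{6}$$

Fix a rule $(h,\Lambda)$ with node $k$, and let $w$ be row $k$. For $g\in\Gamma$, Lemma 3.2 gives three facts:

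- $i_g\in\mathrm{pa}'(k)$;
- if $w_{i_g}=0$, then $w$ vanishes on all parents of $i_g$;
- if $w_{i_g}\ne0$, then $a_g$, $b_g$ and all nodes $q_{k'g}$ belong to $\mathrm{pa}'(k)$.

Consider $q=q_{k'g}$ with $k'\neq k$ and $g\in\Gamma$. Since the two rules share only $g$, the node $q$ has no sibling in $S_k$. So $\mathrm{Cov}(r_k',r_q)=w_q\sigma_{qq}$. If $w_q\ne0$, then $q\in\mathrm{pa}'(k)$ and we would have a bow. Hence $w_q=0$, and

$$r_k'=z+\sum_{g\in\Gamma}y_g,\qquad z=r_k+\sum_{l\in\Lambda}w_{q_{kl}}r_{q_{kl}},$$

where $y_g$ is a combination of the four residuals of block $g$. Distinct blocks are uncorrelated. The function $z$ is uncorrelated with all block residuals, except for

$$\mathrm{Cov}(z,r_{u_l})=\sigma_{ku_l}\ne0\quad(l\in\Lambda),\qquad \mathrm{Cov}(z,r_{b_h})=\delta:=\sigma_{kb_h}+\sum_{l\in\Lambda}w_{q_{kl}}\sigma_{q_{kl}b_h}.$$

We now determine which coefficients $w_{i_g}$ vanish.

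1. If $g\in\Gamma\setminus N$, then $0=\mathrm{Cov}(r_k',r_{i_g})=w_{i_g}\sigma_{i_gi_g}$. So $w_{i_g}=0$.

2. If $l\in\Lambda\cap N$, then $w_{i_l}\ne0$. Otherwise $y_l=0$ and $\mathrm{Cov}(r_k',r_{i_l}')=v_{u_l}\sigma_{ku_l}\neq0$, which gives a bow.

3. We always have $w_{i_h}=0$. Suppose not, and omit the index $h$ on nodes. By step 1, $h\in N$, and bow-freeness gives $r_k'\perp r_a,r_b,r_i'$. If $u\in\mathrm{pa}'(k)$, then also $r_k'\perp r_u$. By (6) this gives $r_k'\perp r_i$, contradicting $w_i\sigma_{ii}\ne0$. So $r_k'$ does not depend on $x_u$.

   Neither do $z$, $r_i'$, or $y_l$ for $l\in\Lambda$. Thus $y_h-w_ir_i'$ is a combination of $r_u,r_a,r_b$ that does not depend on $x_u$. Since $r_a$ is non-affine in $x_u$ and $r_u$ is affine with slope one, this combination is $\beta r_b$ for some $\beta$. Now $r_k'\perp r_a$ gives $\beta\sigma_{ab}=0$, so $\beta=0$. Next, $r_k'\perp r_b$ gives $\delta=0$. Finally, $0=\mathrm{Cov}(r_k',r_i')=v_b\delta+w_i\mathrm{Var}(r_i')$, a contradiction.

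It follows that $y_h=0$. For $l\in\Lambda\cap N$ and $q=q_{kl}$, step 2 gives $0=\mathrm{Cov}(r_k',r_q)=\sigma_{kq}+w_q\sigma_{qq}$. Together with step 1, this shows that $w_{q_{kl}}\ne0$ exactly when $l\in N$.

If $h\in N$, then $0=\mathrm{Cov}(r_k',r_{i_h}')=v_{b_h}\delta$, so $\delta=0$. For a positive rule we have $\sigma_{kb_h}\neq0$, which forces $N\cap\Lambda\neq\emptyset$. For a negative rule we have $\sigma_{kb_h}=0$ and $|\Lambda|=1$, which forces $N\cap\Lambda=\emptyset$. So $N$ is consistent. It is nonempty, since otherwise step 1 would give $L=I$.

**A consistent set gives non-identifiability.** Let $N$ be nonempty and consistent. Give $\Sigma$ a unit diagonal and the entry $\rho$ on every bidirected edge, except that

$$\sigma_{kb_h}=\rho^2\max(1,|N\cap\Lambda|)$$

for positive rules. For small $\rho>0$, we have $\Sigma\in\mathrm{SPD}^*(G)$. Put $\alpha=\rho^2/(1-\rho^2)$ and $\gamma=-\rho/(1-\rho^2)$. Let $f$ vanish at parentless nodes, and for each block and each rule set

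$$f_a=x_u^2,\qquad f_i=x_u-\alpha x_u^2+x_a^2+x_b^2+\sum_q x_q^2,\qquad f_k=\sum_{g\in\Gamma}x_{i_g}^2,$$

where $q$ ranges over the parents of $i$ outside its block.

In each block of $N$, set $r_i'=r_i+r_u+\alpha r_a+\gamma r_b$. Then

$$f_i'=x_a^2-\alpha x_a+x_b^2-\gamma x_b+\sum_qx_q^2 .$$

We have $\mathrm{Cov}(r_i',r_a)=\alpha+\gamma\rho=0$ and $\mathrm{Cov}(r_i',r_b)=\rho+\alpha\rho+\gamma=0$. The parents $q$ have no siblings in this block, so $r_i'\perp r_q$.

Let $\lambda=\rho/\mathrm{Var}(r_i')$, which is the same for all these blocks. For each rule, set

$$r_k'=r_k-\sum_{l\in N\cap\Lambda}\big(\rho\,r_{q_{kl}}+\lambda\,r_{i_l}'\big).$$

Leave all other rows trivial. All row supports are rooted, so the law is unchanged. The new parents of $k$ are the $i_g$ with $g\in\Gamma$, and the nodes $a_l,b_l,q_{k'l}$ with $l\in N\cap\Lambda$. Each enters $f_k'$ with a nonzero quadratic term. None of them forms a bow with $k$:

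- If $g\in\Gamma\setminus N$, then $r'_{i_g}=r_{i_g}$ is uncorrelated with every term of $r_k'$.
- If $l\in N\cap\Lambda$, then $\mathrm{Cov}(r_k',r_{i_l}')=\rho-\lambda\mathrm{Var}(r_{i_l}')=0$ and $\mathrm{Cov}(r_k',r_{q_{kl}})=\rho-\rho=0$. Moreover, $r_{a_l}$, $r_{b_l}$ and $r_{q_{k'l}}$ for $k'\ne k$ are uncorrelated with every term of $r_k'$.
- If $h\in N$, then $\mathrm{Cov}(r_k',r_{i_h}')=\gamma(\sigma_{kb_h}-\rho^2|N\cap\Lambda|)$, which is zero by consistency.

We have obtained an equivalent bow-free representation. Its graph lacks the edge $u_g\to i_g$ for each $g\in N$, so it differs from $G$. ∎

### B.5 Theorem 3.4

*Proof.* Let two distinct pairs have the same law. Assume only that their covariances lie in $\mathrm{SPD}(G)$ and that, for each $i$, the functions $f_i$ and $f_i'$ are continuous functions of $x_{\mathrm{pa}(i)}$. The pairs share a topological order. So the second paragraph of the proof of Lemma 3.2 gives (1), with $L\ne I$ unit lower triangular. Let $v$ be the first non-trivial row, $i$ its index, and $S$ its support.

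If $j\in S\setminus\{i\}$ had no child in $S$, then $j\notin\mathrm{pa}(i)$, yet $f_i'$ would depend on $x_j$ by (2). So $S$ is rooted at $i$. If a component $C$ of $S$ did not contain $i$, then $(\Sigma v)_j=\sigma'_{ij}=0$ for all $j\in C$. This gives $\Sigma_{CC}v_C=0$, which is impossible. Hence $S$ is a non-trivial C-tree, which proves the statement about arid graphs.

If in addition $f,f'\in\mathcal F(G)$, then by Lemma 3.2(b) every node with exactly one child in $S$ lies in $\mathrm{pa}'(i)=\mathrm{pa}(i)$. So all nodes of $\mathrm{pa}(S)\setminus\mathrm{pa}(i)$ are forks.

Conversely, let $S$ be such a C-tree. By Lemma B.1, choose $\Sigma\in\mathrm{SPD}(G)$ with $\Sigma_{S,V\setminus S}=0$ and with no zero entry in $(\Sigma_{SS})^{-1}$. Let $v$ vanish outside $S$, with $v_S\propto(\Sigma_{SS})^{-1}e_i$ and $v_i=1$. Take $f$ from Lemma B.2 with $U=\mathrm{pa}(S)\setminus\mathrm{pa}(i)$, and let $L$ be the identity with row $i$ replaced by $v$.

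Then $f'\in\mathcal F(G)$. Also $\sigma'_{ij}=(\Sigma v)_j=0$ for all $j\ne i$, so $\Sigma'\in\mathrm{SPD}(G)$. The two pairs have the same law. They differ because $L\ne I$ and $r$ is surjective. ∎

## C Algorithm

**Algorithm 1: Largest trap**

**Input:** an ADMG $G$ and a node $i$. **Output:** $\tau(i)$.

1. Set $S\leftarrow V$.
2. Delete every node other than $i$ that has no directed path to $i$ in $G[S]$.
3. Delete every component of $S$ that contains neither $i$ nor a fork of $S$.
4. If step 2 or step 3 changed $S$, go to step 2. Otherwise return $S$.

*Proof of Lemma 4.1.* The returned set is a trap rooted at $i$. It remains to show that $\tau(i)\subseteq S$ throughout. Step 2 preserves this inclusion, because every node of $\tau(i)$ has a path to $i$ inside $\tau(i)$. Each component of $\tau(i)$ lies in a component of $S$, and it contains $i$ or a fork of $\tau(i)$. A fork of $\tau(i)$ is also a fork of $S$, so step 3 preserves the inclusion too.

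Each round takes time $O(d+|D|+|B|)$, and there are at most $d$ rounds for each of the $d$ roots. The graph is trap-free exactly when every output is a singleton. ∎
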